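# DOMINATION AND THE TOPOLOGICAL CHARACTERIZATION OF CONSISTENTLY ESTIMABLE PARAMETERS

Claude

*Autonomous unpublished manuscript*

**0. Introduction and Summary.** Rubin [14] showed that a parameter which is continuous for weak convergence of distributions has a consistent estimate. He asked which parameters have one, and whether this can be told from the topology of the family and of the parameter alone.

Le Cam and Schwartz [11] answered the first question by means of a uniform structure. For the weak topology the second has a negative answer, since the rationality of $\theta$ can be decided for a point mass at $\theta$ but not for a normal distribution with mean $\theta$ (see [3]). This leaves open whether a better topology would serve. Criteria amounting to Baire class one have been found under integrability or compactness assumptions [3], [5], [9], and for restricted classes of tests [1].

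Here the topology itself is the unknown. We consider real parameters, independent and identically distributed Euclidean observations, and Borel estimates. We call a topology on a model *adequate* if, on every subfamily, the estimable parameters are exactly those of Baire class one. Our results are as follows.

1. An analytic model has an adequate topology with a Borel base (defined below) if and only if it is dominated.
2. For analytic models closed under countable mixtures the same holds for arbitrary topologies, assuming $2^{\aleph_0}<2^{\aleph_1}$ or Martin's axiom. Thus under the continuum hypothesis no topology whatever is adequate on the set of all distributions.
3. On the densities on the line, no metric is adequate. For no Borel metric is estimability even preserved by homeomorphisms.
4. On the distributions in the plane, no topology at least as fine as setwise convergence makes estimability invariant under homeomorphisms, even for Borel parameters on weakly compact families. In particular, the uniform structure in the theorem of Le Cam and Schwartz cannot be replaced by its topology.

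**1. Statement of the theorems.** The words Borel and analytic, applied to sets of distributions on Euclidean $n$-space, refer to the weak topology. A *parameter* on a family $\mathfrak F$ is any real function $\pi$ on $\mathfrak F$. It is *estimable* if there are Borel functions $p_k$ such that $p_k(X_1,\dots,X_k)\to\pi(F)$ almost surely under each $F\in\mathfrak F$. A function is of *Baire class one* if it is the pointwise limit of a sequence of continuous real functions.

A *power function* is a function $e(F)=\int\varphi\,dF^k$, where $k\ge1$ and $\varphi$ is Borel with values in $[0,1]$. The Le Cam–Schwartz topology $\mathcal L$ is the weakest in which all power functions are continuous.

A topology on $\mathfrak M$ has a *Borel base* if it has a base $(B_i)_{i\in I}$, with $I$ a Polish space, such that $\{(i,F):F\in B_i\}$ is Borel in $I\times\mathfrak M$. On an analytic model every Borel metric, separable or not, gives such a topology. So does $\mathcal L$: by inner regularity it is generated by the sets $\{F:F^k(K)>r\}$ with $K$ compact.

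**Theorem 1.** *For an analytic family $\mathfrak M$ of distributions on Euclidean $n$-space, the following are equivalent.*

(a) *$\mathfrak M$ is dominated by a probability measure.*

(b) *$\mathcal L$ is adequate on $\mathfrak M$.*

(c) *Some topology with a Borel base is adequate on $\mathfrak M$.*

(d) *Estimability is preserved by every $\mathcal L$-homeomorphism between subfamilies of $\mathfrak M$.*

(e) *The Baire classes, in the weak topology, of the estimable parameters on $\mathfrak M$ are bounded by a countable ordinal.*

*When these hold, the bound in* (e) *may be taken to be* 2.

**Theorem 2.** *Assume either $2^{\aleph_0}<2^{\aleph_1}$ or Martin's axiom. An analytic family closed under countable mixtures has an adequate topology if and only if it is dominated.*

Theorem 2 applies, for instance, to all distributions, to the continuous ones, and to the discrete ones. Since the continuum hypothesis is relatively consistent, the usual axioms, if consistent, cannot prove that any of these models has an adequate topology. We do not know whether the extra assumption can be removed.

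That (a) implies (b) is an easy consequence of [11]; related arguments occur in [9] and [13]. The substance of both theorems is the necessity of domination.

**2. Proofs.** Write $C=\{0,1\}^{\mathbb N}$ and $\mathfrak c=2^{\aleph_0}$. We use the following facts about Polish spaces [7, 8.38, 8.41, 16.1, 18.1, 19.1].

(D1) A Baire measurable map into a separable metric space has a continuous restriction to some dense $G_\delta$.

(D2) For a Borel subset of a product, the points whose sections are meager (or comeager) in a given open set form a Borel set.

(D3) If a Borel relation on a nonempty perfect space has meager sections, there is a Cantor set no two distinct points of which are related.

(D4) A Borel subset of a product has a Baire measurable selection over its projection.

The first lemma is essentially the theorem of [11]. The selection rule in its proof comes from [3].

**Lemma 1.** *A parameter is estimable if and only if it is of Baire class one for some pseudometric*
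$$\rho(F,G)=\sum_j2^{-j}|e_j(F)-e_j(G)|,$$
*where the $e_j$ are power functions.*

Suppose $p_k\to\pi$, even if only in probability. Let $u$ be a homeomorphism of the line onto $(0,1)$, and put $e_k(F)=\int u(p_k)\,dF^k$. Then $u^{-1}(e_k)\to\pi$, which proves necessity.

Conversely, regard $e(F)=(e_j(F))$ as a point of $[0,1]^{\mathbb N}$ with the corresponding metric. Choose integers $J_k\le k$, tending to infinity so slowly that each $e_j$ with $j\le J_k$ involves at most $\sqrt k$ observations. Estimate these coordinates by averages over disjoint blocks, and the others by zero. By Hoeffding's inequality and the Borel–Cantelli lemma, the resulting $\hat e_k$ is almost surely within $\epsilon_k=k^{-1/8}+2^{-J_k}$ of $e(F)$ for all large $k$.

Inverse images of open intervals under $\pi$ are $F_\sigma$ sets. So for each $m$ the family is covered by $\rho$-closed sets $Z_{m1},Z_{m2},\dots$ such that $\pi$ is within $2^{-m}$ of a constant $c_{mi}$ on $Z_{mi}$. Let $q_{mk}=c_{mi}$ for the least $i$ such that $\hat e_k$ has distance at most $\epsilon_k$ from $e(Z_{mi})$, and $q_{mk}=0$ if there is none. Almost surely this index is eventually the least $i$ with $F\in Z_{mi}$.

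Put $p_k=q_{mk}$ for the largest $m\le k$ such that $|q_{lk}-q_{l-1,k}|\le2^{2-l}$ for $2\le l\le m$. For every $L$ we eventually have $m\ge L$ and $|p_k-\pi(F)|\le5\cdot2^{-L}$. This proves the lemma.

We record some consequences.

- Consistency in probability gives the same class of parameters.
- An estimable parameter is the restriction of a Borel function, so a family carries at most $\mathfrak c$ of them.
- An estimable parameter is of Baire class one for $\mathcal L$ and for total variation.
- A parameter of Baire class one for the weak topology is estimable. So is the indicator of $\{F:F(A)=0\}$ for any Borel set $A$.

The next lemma is related to the selection of completely orthogonal subfamilies from orthogonal ones [2], [12].

**Lemma 2.** *If $\mathfrak M$ is analytic and not dominated, there are a weakly continuous map $x\mapsto G_x$ of $C$ into $\mathfrak M$, a Borel set $S$ in the sample space, and a Borel map $T:S\to C$, such that $G_x(S)>0$ and $T=x$ holds $G_x$-almost everywhere on $S$.*

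Let $p\mapsto G^p$ map a complete separable metric space continuously onto $\mathfrak M$. Call a subset of that space *$\epsilon$-small* if there is a probability measure $\nu$ such that $G^p(A)\le\epsilon$ for all $p$ in the subset and all $\nu$-null $A$. Countable unions of $\epsilon$-small sets are $\epsilon$-small. As $\mathfrak M$ is not dominated, there is an $\epsilon>0$ for which the whole space is not $\epsilon$-small. Delete all $\epsilon$-small open sets. We are left with a nonempty complete space in which no nonempty open set is $\epsilon$-small.

Let $U_1,\dots,U_r$ be nonempty open sets in it, not necessarily distinct, and let $\delta>0$. We claim that there are $p_j\in U_j$ and continuous functions $0\le f_j\le1$ with
$$\int f_j\,dG^{p_j}>\epsilon,\qquad \int f_j\,dG^{p_l}<\delta\quad(l\ne j).\tag{1}$$

Run through the pairs $(j,i)$, with $j\le r$ and $i\in\mathbb N$, in lexicographic order. At each, choose $p_{ji}\in U_j$ and a Borel set $A_{ji}$ which has $G^{p_{ji}}$-measure greater than $\epsilon$ and is null for the countably many distributions chosen earlier. By removing from each set all later ones, we may suppose them disjoint.

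Now choose $i_r,i_{r-1},\dots,i_1$ in that order, writing $p_j=p_{ji_j}$, so that $G^{p_l}(A_{ji_j})<\delta$ for $l>j$. Disjointness makes this possible, and for $l<j$ the measure is zero. Approximating the indicators by continuous functions in $L^1(\sum_lG^{p_l})$ gives (1).

The inequalities (1) persist near the $p_j$. We can therefore construct, level by level, nonempty open sets $U_s$ and continuous functions $0\le f_s\le1$, indexed by nonempty binary strings, with these properties:

- $U_s$ has diameter at most $2^{-|s|}$ and contains the closures of $U_{s0}$ and $U_{s1}$;
- $\int f_s\,dG^p>\epsilon$ for $p\in U_s$;
- $\int f_s\,dG^p<4^{-|s|}$ for $p\in U_{s'}$, when $s'\ne s$ has the same length as $s$.

Let $G_x=G^p$, where $p$ is the point common to the sets $U_{x|m}$, and let $O_s=\{f_s>\epsilon/2\}$. Then $G_x(O_{x|m})\ge\epsilon/2$ for all $m$. The sum of $G_x(O_s)$ over the strings $s$ which are not initial segments of $x$ is finite.

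Let $S$ consist of the points lying in $O_s$ for infinitely many $s$, all but finitely many of them on one branch, and let $T$ be that branch. Both are Borel. By the lemmas of Fatou and Borel–Cantelli, $G_x(S)\ge\epsilon/2$ and $T=x$ almost everywhere on $S$. This proves the lemma.

For Borel $B\subset C$, put $e_B(F)=F(T^{-1}B)$. This is a power function, and
$$e_B(G_x)>0\quad\text{if and only if}\quad x\in B.\tag{2}$$

*Proof of Theorem 1.* Assume (a). Every subfamily is separable in total variation, which is finer than $\mathcal L$. Hence each of its $\mathcal L$-open subsets is a countable union of basic ones. Any sequence of $\mathcal L$-continuous functions on it is therefore continuous for a single $\rho$, and Lemma 1 gives (b). Plainly (b) implies (c) and (d).

If $\nu$ dominates $\mathfrak M$, every Borel $\varphi$ with values in $[0,1]$ is a $\nu^k$-almost everywhere limit of continuous functions with values in $(0,1)$. So the functions $u^{-1}(e_k)$ in the proof of Lemma 1 are weakly of class one, and (e) holds with the bound 2.

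Now suppose that (a) fails, and apply Lemma 2. Since $B$ may have arbitrarily high Borel class, (2) shows that (e) fails.

By (2), the $G_x$ form an $\mathcal L$-discrete family. Its partitions into two sets of cardinality $\mathfrak c$ are carried into one another by homeomorphisms. There are $2^{\mathfrak c}$ of them, so not all have estimable indicators, although the Borel ones do. Thus (d) fails.

It remains to exclude (c). Let $\tau$ be any adequate topology. Write $[x]$ for the countable dense set of points of $C$ which differ from $x$ in finitely many places, and put
$$Z_x=\{F\in\mathfrak M:e_{[x]}(F)=0\}.$$
The indicator of $Z_x$ is estimable, so it is the limit of $\tau$-continuous functions $g_k$. Hence
$$Z_x=\bigcup_mZ_{x,m},\qquad Z_{x,m}=\{F:g_k(F)\ge\tfrac12\text{ for all }k\ge m\}.\tag{3}$$
Each $Z_{x,m}$ is the zero set of a $\tau$-continuous function. Its indicator is thus of Baire class one, and so estimable. Therefore *$Z_{x,m}$ is $\tau$-closed, Borel in $\mathfrak M$, and an $F_\sigma$ in $\mathfrak M$ for total variation.*

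Suppose that $\tau$ has a Borel base $(B_i)$. For a cylinder $V\subset C$, let $R_V$ be the set of pairs $(y,i)$ such that
$$y\in V,\qquad G_y\in B_i,\qquad \{z\in V:G_z\in B_i\}\text{ is meager}.$$
It is Borel by (D2).

For any $x$, the Borel sets $\{z:G_z\in Z_{x,m}\}$ cover $C\setminus[x]$, so one of them is comeager in some $V$. If $y\in[x]\cap V$, then $G_y$ has a basic neighborhood missing that $Z_{x,m}$, and $y$ is in the projection of $R_V$. Thus the union of the projections meets every class $[x]$. Countably many translates of this union cover $C$, so some $R_V$ has nonmeager projection.

By (D4) and (D1), there are a dense $G_\delta$ subset $P$ of a subcylinder of $V$ and a continuous map $i(\cdot)$ on $P$ with $(y,i(y))\in R_V$. The relation $G_z\in B_{i(y)}$ on $P$ is Borel and has meager sections. By (D3), there is a Cantor set of points $y$ for which the $G_y$ form a $\tau$-discrete family. This family carries $2^{\mathfrak c}$ continuous parameters and at most $\mathfrak c$ estimable ones, a contradiction. ∎

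*Proof of Theorem 2.* Sufficiency is part of Theorem 1. Suppose that $\mathfrak M$ is not dominated and that $\tau$ is adequate. We retain (3) and the properties of the $Z_{x,m}$, which did not use the base.

Let $\kappa=\aleph_1$ under the first assumption, and $\kappa=\mathfrak c$ under Martin's axiom. In either case $\kappa$ is regular, $2^\kappa>\mathfrak c$, and $C$ is not a union of fewer than $\kappa$ meager sets [6]. It suffices to find a $\tau$-discrete family of cardinality $\kappa$. We shall separate each member from the later ones by category in $C$, and from the earlier ones by category in a space of mixtures.

For $a\in C^{\mathbb N}$ put $F_a=\sum_{i\ge1}2^{-i}G_{a_i}\in\mathfrak M$. By (2), $F_a\in Z_x$ if and only if no $a_i$ lies in $[x]$. Fix $o\in C$. For a finite string $\sigma$ of points of $C$ and for $z\in C$, write $F_{\sigma,z}$ for $F_a$ with $a=(\sigma,z,o,o,\dots)$.

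We choose $x_\alpha$, $\alpha<\kappa$, recursively, with $x_\alpha$ outside
$$Y_\alpha=[o]\cup\bigcup_{\beta<\alpha}[x_\beta].$$
Once $x_\alpha$ is chosen, let $\sigma$ be any string from $Y_\alpha$. The Borel sets $\{z:F_{\sigma,z}\in Z_{x_\alpha,m}\}$ cover $C\setminus[x_\alpha]$. So there are an integer $m(\alpha,\sigma)$, a cylinder $V(\alpha,\sigma)$ and a meager set $N(\alpha,\sigma)$ such that
$$F_{\sigma,z}\in Z_{x_\alpha,m(\alpha,\sigma)}\quad\text{for }z\in V(\alpha,\sigma)\setminus N(\alpha,\sigma).\tag{4}$$
We require every later class $[x_\beta]$ to miss all these sets $N(\alpha,\sigma)$. At each stage fewer than $\kappa$ meager sets are excluded, so the recursion continues.

Give $Y_\alpha$ the discrete topology. Then $Y_\alpha^{\mathbb N}$ is completely metrizable, and $a\mapsto F_a$ maps it into $Z_{x_\alpha}$ continuously in total variation. Each $Z_{x_\alpha,m}$ is an $F_\sigma$ for total variation, so by Baire's theorem one of them contains the image of a whole cylinder. Thus there are a string $\sigma_\alpha$ from $Y_\alpha$ and an integer $m_\alpha$ such that
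$$F_{\sigma_\alpha,z}\in Z_{x_\alpha,m_\alpha}\quad\text{for all }z\in Y_\alpha.\tag{5}$$

If $\alpha$ is a limit ordinal, $\sigma_\alpha$ is a string from $Y_\beta$ for some $\beta<\alpha$. By Fodor's pressing-down lemma [6], one $\beta$ serves for $\kappa$ values of $\alpha$. Since $|Y_\beta|<\kappa$, there is a set $A$ of $\kappa$ ordinals on which $\sigma_\alpha=\sigma$ and $V(\alpha,\sigma)=V$ are constant.

For $\alpha\in A$ choose $y_\alpha\in[x_\alpha]\cap V$, and let $H_\alpha=F_{\sigma,y_\alpha}$. The $\tau$-closed set
$$Z_{x_\alpha,m_\alpha}\cup Z_{x_\alpha,m(\alpha,\sigma)}$$
omits $H_\alpha$. It contains every earlier $H_\beta$ by (5), and every later one by (4). The $H_\alpha$ therefore form the required discrete family. ∎

**3. Application to densities.** The parameters which defeat a topology in the last two arguments need not be Borel, and those arguments concern one particular criterion. The next two theorems use only Borel parameters, and they exclude every criterion that is invariant under homeomorphisms.

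Let $\mathfrak A$ be the family of absolutely continuous distributions on the line. By Theorem 1, $\mathcal L$ is adequate on $\mathfrak A$. But $\mathcal L$ is not metrizable, and its awkwardness has been one reason for seeking other criteria (see [1]). We show that no metric can take its place.

**Theorem 3.** *Let $d$ be a metric on $\mathfrak A$ which is a Borel function on $\mathfrak A\times\mathfrak A$. There are Borel families $\mathfrak F,\mathfrak F'\subset\mathfrak A$, a $d$-homeomorphism $h$ of $\mathfrak F$ onto $\mathfrak F'$, and a Borel parameter $\pi:\mathfrak F'\to\{0,1\}$, such that exactly one of $\pi$ and $\pi\circ h$ is estimable. Moreover, no metric on $\mathfrak A$, Borel or not, is adequate.*

Total variation makes $\mathfrak A$ a Polish space with the same Borel sets as the weak topology. On a set compact in total variation the two topologies agree, and by Lemma 1 they are adequate there.

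*The nonseparable case.* For some $\epsilon>0$, the Borel graph $\{d>\epsilon\}$ has no countable coloring. The dichotomy of Kechris, Solecki and Todorcevic [8, Section 6] then gives a map $g:C\to\mathfrak A$, continuous in total variation, such that every nonmeager Borel subset of $C$ contains points $x,y$ with $d(g(x),g(y))>\epsilon$.

The relation $d(g(x),g(y))\le\epsilon/2$ therefore has meager sections. By (D3) we obtain a $d$-discrete family which is a Cantor set in total variation. On it the indicator of a countably infinite weakly closed set is estimable, while that of a countable weakly dense set is not. Any permutation taking one set onto the other is a $d$-homeomorphism.

*The separable case.* By (D1), the map $\theta\mapsto N(\theta,1)$ is $d$-continuous on some Cantor set. On its image $\mathfrak N$, the metric $d$ gives the topology of total variation and is adequate. Every zero-dimensional subspace $\mathfrak Y$ of $(\mathfrak A,d)$ embeds homeomorphically in $\mathfrak N$ [7, 7.8]. If $\mathfrak Y$ is Borel, the embedding carries Borel sets to Borel sets [7, 15.2]. So if the first assertion of the theorem fails, then

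(6) *on every zero-dimensional Borel $\mathfrak Y$, a Borel indicator is estimable if and only if it is of Baire class one for $d$.*

We refute (6) in three steps. Random sparse supports like those of the first step are familiar from [4] and [10].

*Step 1: random densities.* For $i,m\ge1$, divide $I_i=[i,i+1)$ into $2^m$ equal blocks, and each block into $2^{m+1}$ equal cells. Choose one cell uniformly from each block, all choices being independent. Let $\omega$ denote the totality of choices, and $E_{im}(\omega)$ the union of the cells chosen for $(i,m)$. The set $E(\omega)=\bigcup_{i,m}E_{im}(\omega)$ fills at most half of each $I_i$.

Writing $U(\cdot)$ for the uniform distribution on a set, put
$$F_{\omega,s}=\sum_{i\ge1}2^{-i}\,U(E_{is_i}(\omega)),\qquad s\in\mathbb N^{\mathbb N}.$$
This is continuous in $(\omega,s)$ for total variation. For a string $\sigma$ of length $r$, define $F_{\omega,\sigma}$ in the same way, but with $U(I_i)$ in the terms $i>r$. The distributions $F_{\omega,\sigma}$, for all $\omega$ and $\sigma$, form a countable set $\mathfrak D=\{D_1,D_2,\dots\}$. For all $\omega,s,l$,
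$$F_{\omega,s}(E(\omega))=1,\qquad D_l(E(\omega))<1.\tag{7}$$

Fix $\sigma$ and a possible value $D$ of $F_{\omega,\sigma}$, and let $s^m=(\sigma,m,m,\dots)$. We claim that for every power function $e$, conditionally on $F_{\omega,\sigma}=D$,
$$e(F_{\omega,s^m})\to e(D)\quad\text{in probability as }m\to\infty.\tag{8}$$

The conditioning involves only the intervals with $i\le r$. On the others, the density of $F_{\omega,s^m}$ has mean equal to the density of $D$, and its values in different blocks are independent. So the conditional mean of $F_{\omega,s^m}^k$ agrees with $D^k$ on the set of samples having no two points in the same one of these blocks. That set has $D^k$-measure at least $1-k^22^{-m}$. Hence the conditional mean of $e(F_{\omega,s^m})$ tends to $e(D)$. Since $e^2$ is also a power function, the variance tends to zero, and (8) follows.

*Step 2: a closed set containing many of them.* Let $H_1,H_2,\dots$ be $d$-dense in $\mathfrak A$. For given $j$ and $\omega$, the set $\{s:d(F_{\omega,s},H_j)=t\}$ is meager for all but countably many $t$. By (D2) and Fubini's theorem, for almost every $t$ it is meager for almost every $\omega$.

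For each $j$ choose a countable set of such radii $t$, dense in $(0,\infty)$, whose spheres about $H_j$ miss $\mathfrak D$. Remove all these spheres from $\mathfrak A$. The remainder $\mathfrak Y$ is Borel and zero-dimensional, and it contains $\mathfrak D$. For almost every $\omega$, it contains $F_{\omega,s}$ for comeager many $s$. We discard the other $\omega$.

The set $\{F\in\mathfrak Y:F(E(\omega))=1\}$ has an estimable indicator. By (6) and (7), it is a countable union of $d$-closed subsets of $\mathfrak Y$ which miss $\mathfrak D$. One of these contains $F_{\omega,s}$ for comeager many $s$ in some cylinder $V$. Thus there are numbers $\eta_l>0$ such that, for every $l$,
$$d(F_{\omega,s},D_l)\ge\eta_l\quad\text{for comeager many }s\in V.\tag{9}$$

So far $V$ and the $\eta_l$ depend on $\omega$. But for fixed $V$, $l$ and $\eta_l$, (9) is a Borel condition on $\omega$, by (D2). Fix a $V$ for which suitable numbers exist on a set of $\omega$ of probability $c>0$. Then fix each $\eta_l$ so small that (9) fails on a part of this set of probability less than $2^{-l-1}c$. There remains a set $\Omega_1$ of positive probability on which (9) holds for every $l$.

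The set
$$\mathfrak K=\{F\in\mathfrak Y:d(F,D_l)\ge\eta_l\text{ for all }l\}$$
is $d$-closed in $\mathfrak Y$ and misses $\mathfrak D$. For each $\omega\in\Omega_1$, it contains $F_{\omega,s}$ for comeager many $s\in V$.

*Step 3: its indicator is not estimable.* Otherwise, truncating the estimates to $[0,1]$, we get power functions $e_k$ converging on $\mathfrak Y$ to the indicator of $\mathfrak K$. For $\omega\in\Omega_1$, the closed sets
$$\{s:e_k(F_{\omega,s})\ge\tfrac23\text{ for all }k\ge N\},\qquad N=1,2,\dots,$$
cover a comeager part of $V$. So one of them contains all extensions of some string $\sigma$.

There are only countably many possibilities for $N$, $\sigma$ and $D=F_{\omega,\sigma}$. Hence one triple serves for a set of $\omega$ of positive probability. Choose $k\ge N$ with $e_k(D)<\frac13$. On that set $e_k(F_{\omega,s^m})\ge\frac23$ for every $m$, contrary to (8).

The indicator of a closed set is of Baire class one, so (6) is false. This proves the first assertion.

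Finally, suppose that an arbitrary metric $d$ is adequate. Its closed sets have estimable indicators and so are Borel. If $d$ were not separable, there would be an uncountable closed discrete set, and all its subsets would be Borel, which is impossible. So $d$ is separable with Borel balls, and hence is a Borel function. Adequacy makes estimability invariant under homeomorphisms, contradicting the first assertion. ∎

**4. Application to regression.** In an undominated model one might still hope that $\mathcal L$ determines which *Borel* parameters are estimable. Ramdas [13], using [10], has given Borel hypotheses for which each alternative can be tested against the null although no single sequential test has power one. In the following example every member is isolated from all the others by a single event.

Let $\mathcal H$ be the compact set of power series $g(u)=\sum_{j\ge0}c_ju^j$ with $0\le c_j\le2^{-j}$. Let $F_g$ be the distribution of $(U,g(U))$, where $U$ is uniform on $[0,1]$. Put $\pi(g)=1$ if $g$ is entire, and $\pi(g)=0$ otherwise. This is a Borel function.

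**Theorem 4.** *There are distributions $F'_g$, $g\in\mathcal H$, in the plane such that $F_g\mapsto F'_g$ is a homeomorphism of weakly compact families, an isometry for total variation, and a homeomorphism for every topology at least as fine as that of setwise convergence. Yet $\pi(g)$ is almost surely a fixed Borel function of one observation from $F'_g$, and is not estimable from observations on $F_g$.*

Take independent zero–one variables $b_{jl}$, $j\ge0$, $l\ge1$, with means $(1+2^jc_j)/3$. Carry their joint distribution to a Cantor set in the plane by a fixed homeomorphism, and call the result $F'_g$. The limiting averages over $l$ recover $g$ almost surely from one observation. So each $F'_g$ is carried by a Borel set which is null for all the others.

The same is true of $F_g$, which is carried by the graph of $g$, since distinct members of $\mathcal H$ agree at only finitely many points of $[0,1]$. Both families thus consist of mutually singular distributions and are discrete for setwise convergence. Both are weakly continuous one-to-one images of $\mathcal H$. This proves everything except the last assertion.

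Suppose that $\pi$ is estimable from $F_g$. Then there are Borel functions $0\le\varphi_k\le1$ with $\int\varphi_k\,dF_g^k\to\pi(g)$. For a zero–one sequence $a$, and independent $\xi_j$ uniform on $[0,1]$, let
$$h_a(u)=\sum_ja_j2^{-j-1}u^j,\qquad W(u)=\sum_j\xi_j2^{-j-1}u^j/j!.$$
Then $h_a+W\in\mathcal H$, and it is entire exactly when $a$ has finitely many ones. By bounded convergence,
$$m_k(a)=\mathcal E\int\varphi_k\,dF_{h_a+W}^k$$
converges to the indicator of this countable dense set of sequences.

For distinct $u_1,\dots,u_k$, the vector $(W(u_1),\dots,W(u_k))$ has a density. Indeed, the first $k$ coefficients of $W$ have a joint density and are independent of the rest, and the Vandermonde matrix is nonsingular. Adding $h_a$ translates this vector by an amount continuous in $a$, and translation is continuous in $L^1$. Integrating over $u_1,\dots,u_k$, we find that $m_k$ is continuous.

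The limit of the $m_k$ is therefore of Baire class one on a Cantor set. But it has no point of continuity, which is impossible. ∎
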